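\documentclass[11pt]{amsart}
\usepackage[top=2.2cm,left=2.8cm,right=2.8cm,bottom=2.8cm]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{microtype}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}^d}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tb}{\mathcal{T}_{\rm b}}
\newcommand{\Tf}{\mathcal{T}_{\rm f}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\nn}{\mathfrak{n}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\osc}{osc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
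\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[Counting equilibria in MFGC with alignment]{Counting equilibria in mean field games of controls with strong alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider second-order mean field games of controls on the torus $\T$. An agent pays a local cost $f$ of the density and the alignment cost $\frac12|\alpha-\lambda Z|^2$, where $Z$ is a local average of the controls. We count the equilibria as $\lambda$ increases to $1$. Suppose that the average uses a smooth, positive and even convolution kernel, that its regularization is zero or proportional to $1-\lambda$, and that $f=f(m)$ is bounded below. For real-analytic costs, we prove that the number $N(\lambda)$ of stable, that is nondegenerate, classical solutions satisfies $(1-\lambda)^dN(\lambda)\to\kappa<\infty$. Under an explicit nondegeneracy condition, $\kappa>0$ for all amplitudes of the costs outside a discrete set. The lower bound $N(\lambda)\ge c(1-\lambda)^{-d}$ holds near $\lambda=1$ for an open and dense set of smooth data. The data need not be small, and $f$ may be strictly increasing. The proof rests on an a priori estimate which involves only the spatial gradient of $Z$. This estimate also gives classical solutions for every $|\lambda|<1$, in every dimension and for every smooth local coupling bounded below, provided that the kernel is positive or the average is regularized.
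\end{abstract}

\maketitle

\section{Introduction}

In a mean field game (MFG), each of infinitely many agents optimizes against the distribution of the states of the others \cite{LL07,HMC06}. In a mean field game of controls (MFGC), she also reacts to their controls \cite{GV16,CL18}. A basic example is the crowd motion model of Achdou and Kobeissi \cite{AK21}. In the version considered here, an agent with velocity $\alpha$ pays $\frac12|\alpha-\lambda Z|^2+f(x,m)$, where $Z$ is the average velocity of her neighbors and $m$ is the density at her position. For $\lambda>0$ the agents tend to follow each other, and the theory of monotone MFGC \cite{Kob22b,JM26} does not apply. Kobeissi \cite[Theorem 2.5]{Kob22} obtained classical solutions without monotonicity, using the fact that the relation defining $Z$ is a contraction for $|\lambda|<1$; see \cite{LLLM26} for recent work on such relations. His theorem covers this alignment cost when the coupling is bounded and nonlocal, and when $DZ$ is bounded by the size of the controls uniformly in $m$. It does not cover the local coupling $f=cm$ used in computations.

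For strong alignment, the information on this model is mostly numerical. Several solutions of the discretized system were found in \cite{AK21}. Zorkot \cite{Zor26} proved that Newton's method converges quadratically near each classical solution which is stable in the sense of \cite{BC18}, meaning that the linearized system has only the zero solution. He showed that solutions are stable for weak or monotone interactions, and computed two discrete branches at $\lambda=0.9$, without drawing a conclusion for the continuous problem. This local theory raises two global questions. Does the system have a classical solution when $\lambda$ is not small? How many stable solutions can Newton's method converge to? Multiple equilibria are known for various non-monotone MFG, through explicit examples or bifurcation \cite{BF19,Cir19,CCS23}. We know of no earlier asymptotic count of equilibria for an MFGC, and of no existence theorem for the model above with an unbounded local coupling and large data.

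We address both questions on the torus $\T$. Our main result, Theorem~\ref{thm:count}, concerns smooth, positive and even convolution kernels and couplings $f=f(m)$ bounded below. The regularization $\eps$ in the denominator of the average is taken equal to $\tau(1-\lambda)$, with $\tau\ge0$ fixed. If $f$ and the terminal cost $G$ are real analytic, the number $N(\lambda)$ of stable solutions satisfies
\begin{equation}\label{eq:law}
N(\lambda)=\frac{\kappa+o(1)}{(1-\lambda)^d}\qquad\text{as }\lambda\uparrow1,
\end{equation}
for some $\kappa\in[0,\infty)$. Under an explicit nondegeneracy condition, $\kappa$ is positive for the costs $(\sigma f,\sigma G)$, for all $\sigma>0$ outside a discrete set. For an open and dense set of smooth data, $N(\lambda)$ is at least of order $(1-\lambda)^{-d}$ (Corollary~\ref{cor:generic}). In particular, a game with $f(m)=m$, which has exactly one equilibrium at $\lambda=0$, can have arbitrarily many stable ones within the range of the contraction condition.

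The mechanism is that the crowd moves almost as a rigid body, at a speed of order $(1-\lambda)^{-1}$. In the moving frame, the terminal cost is shifted by the total displacement $\xi\in\R^d$, and the game depends only on $\xi$ modulo $\mathbb Z^d$. Equilibria then correspond to points of the lattice $(1-\lambda)\mathbb Z^d$ in a bounded region, counted with a multiplicity. For a constant kernel and $f=0$ this is an elementary computation (Remark~\ref{rem:examples}). In general, the game in the moving frame is itself a non-monotone MFGC, whose solutions may be neither unique nor stable. We have to control all of them uniformly in $\lambda$, although the contraction degenerates.

The tool for this is Proposition~\ref{prop:apriori}, which bounds the value function, its gradient and the density without any growth condition on $f$. It also yields classical solutions for all $|\lambda|<1$, in any dimension and for any smooth $f(x,m)$ bounded below, if the kernel is positive or $\eps>0$ (Theorem~\ref{thm:exist}). For bounded $f$, the theorem also allows $\eps=0$ with symmetric kernels of small support, provided that they are positive on the diagonal and the initial averaged density is positive. For $\lambda=0$, existence without growth conditions is due to Cardaliaguet, Lasry, Lions and Porretta \cite{CLLP12}, whose use of the Hopf--Cole variables we follow. The new step is an energy estimate for a drift which is as large as the controls. It uses a commutator as in \cite{DL89}. For the count, we use standard facts from subanalytic geometry \cite{vdD86,vdD98} and the continuation of analytic arcs introduced by Dancer \cite{Dan73,BT03}.

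The law \eqref{eq:law} relies on periodicity and translation invariance. It makes no claim about the bounded domains used in the crowd simulations of \cite{AK21,Zor26}. We also do not treat the version of the model in \cite{AK21} with an additional cost proportional to $|\alpha|^2$.

Section~\ref{sec:model} introduces the system and the hypotheses. The a priori estimate and the existence theorem are proved in Section~\ref{sec:exist}. We pass to the moving frame in Section~\ref{sec:frame} and count the solutions in Section~\ref{sec:count}. Section~\ref{sec:concl} lists some open problems.

\section{The model}\label{sec:model}

Set $\T=\R^d/\mathbb Z^d$, $Q=(0,T)\times\T$ and $K[h](x)=\int_{\T}K(x,y)h(y)\dd y$. The alignment model of \cite{AK21,Zor26} is
\begin{equation}\label{eq:mfgc}
\begin{cases}
-\partial_tu-\nu\Delta u+\frac12|Du|^2-\lambda Z\cdot Du=f(x,m)&\text{in }Q,\\[2pt]
\partial_tm-\nu\Delta m+\dv\big(m(\lambda Z-Du)\big)=0&\text{in }Q,\\[2pt]
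(K[m]+\eps)\,Z=K\big[m(\lambda Z-Du)\big]&\text{in }Q,\\[2pt]
u(T)=G,\qquad m(0)=m_0&\text{in }\T.
\end{cases}
\end{equation}
The optimal control is $\alpha=\lambda Z-Du$. By a \emph{solution} we mean a triple $(u,m,Z)$ of class $C^\infty$ on $\bar Q$ which satisfies \eqref{eq:mfgc} and $K[m]+\eps>0$ on $\bar Q$. A \emph{density} is a continuous function $m\ge0$ on $\T$ with integral one. For a density $m$ we write $\|p\|_m=(\int_{\T}m|p|^2)^{1/2}$.

\subsection{Assumptions}
The following hypotheses are in force throughout.
\begin{enumerate}[(i)]
\item $\nu,T>0$, the functions $G$ and $m_0$ belong to $C^\infty(\T)$, and $m_0$ is a density.
\item $f\in C^\infty(\T\times\R)$ is bounded below on $\T\times[0,\infty)$.
\item $K\in C^\infty(\T\times\T)$, $K\ge0$ and $\eps\ge0$.
\end{enumerate}
For existence we add two conditions.
\begin{enumerate}[(i),start=4]
\item Either $|\lambda|<1$, or $\lambda<1$ and $K$ is symmetric, positive semidefinite and positive on the diagonal.
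\item One of the following holds:
\begin{enumerate}[(a)]
\item $\eps+\min K>0$;
\item $K$ is symmetric and positive on the diagonal, $K[m_0]>0$, and $f$ is bounded on $\T\times[0,\infty)$.
\end{enumerate}
\end{enumerate}
For the count we use the next one instead.
\begin{enumerate}[(i),start=6]
\item $K(x,y)=k(x-y)$ with $k$ even and positive, $f=f(m)$, and $\eps=\tau(1-\lambda)$ for a fixed $\tau\ge0$.
\end{enumerate}
Adding constants to $f$ and $G$ changes $u$ by an affine function of time. In the estimates we may therefore suppose that $G\ge0$ and that $f\ge0$ on $\T\times[0,\infty)$.

\subsection{Mild and stable solutions}
Let $C^{1,0}(\bar Q)$ be the space of functions $u$ such that $u$ and $Du$ are continuous on $\bar Q$. We equip
\[
X_1=C^{1,0}(\bar Q)\times C^0(\bar Q),\qquad X=X_1\times C^0(\bar Q;\R^d)
\]
with the sums of the supremum norms. With $\Gamma_t$ the kernel of $e^{t\nu\Delta}$ on $\T$, put
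\[
\Tb[g](t)=\int_t^T\Gamma_{s-t}*g(s)\dd s,\qquad
\Tf[\dv b](t)=\int_0^t\nabla\Gamma_{t-s}*b(s)\dd s .
\]
Mild solutions are defined by Duhamel's formula with these operators. For continuous $g$ and $b$, they coincide with continuous distributional solutions. We use two standard facts, proved in \cite[Lemma 3.1 and Theorem 3.9(a)]{Zor26}. First, $\Tb[g]$, $D\Tb[g]$ and $\Tf[\dv b]$ are bounded in a H\"older space in terms of $\|g\|_\infty$ and $\|b\|_\infty$. Thus $\Tb:C^0\to C^{1,0}$ and $\Tf\circ\dv:C^0\to C^0$ are compact. Second, the Fokker--Planck equation with a continuous drift and initial datum $m_0$ has a unique mild solution, which is a density at each time.

\begin{definition}[\cite{BC18,Zor26}]\label{def:stable}
A solution $(u,m,Z)$ is \emph{stable} if the system
\begin{equation}\label{eq:lin}
\begin{cases}
-\partial_tv-\nu\Delta v+(Du-\lambda Z)\cdot Dv-\lambda\zeta\cdot Du=\partial_mf(x,m)\rho,\\[2pt]
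\partial_t\rho-\nu\Delta\rho+\dv\big(\rho(\lambda Z-Du)+m(\lambda\zeta-Dv)\big)=0,\\[2pt]
(K[m]+\eps)\zeta+K[\rho]Z=K\big[\rho(\lambda Z-Du)+m(\lambda\zeta-Dv)\big],\\[2pt]
v(T)=0,\qquad\rho(0)=0
\end{cases}
\end{equation}
has no nonzero mild solution $(v,\rho,\zeta)\in X$.
\end{definition}

For $\eps>0$ and $|\lambda|<1$, every stable solution has a neighborhood in which the full and the reduced Newton iterations converge to it quadratically \cite[Theorems 3.3 and 3.9]{Zor26}.

\section{Existence of classical solutions}\label{sec:exist}

\subsection{An a priori estimate}
We first replace $\lambda Z$ by a general drift $b$ and $f$ by a general cost $F$:
\begin{equation}\label{eq:drift}
\begin{cases}
-\partial_tu-\nu\Delta u+\frac12|Du|^2-b\cdot Du=F,&u(T)=G,\\[2pt]
\partial_tm-\nu\Delta m+\dv\big(m(b-Du)\big)=0,&m(0)=m_0 .
\end{cases}
\end{equation}
For smooth solutions, differentiating $\int_{\T}um$ in time gives
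\begin{equation}\label{eq:energy}
E:=\int_Qm\big(\tfrac12|Du|^2+F\big)=\int_{\T}m_0u(0)-\int_{\T}m(T)G .
\end{equation}
The Hopf--Cole variables $\phi=e^{-u/2\nu}$ and $\psi=me^{u/2\nu}$ satisfy
\begin{equation}\label{eq:hc}
\partial_t\phi+\nu\Delta\phi+b\cdot D\phi=\frac{F\phi}{2\nu},\qquad
\partial_t\psi-\nu\Delta\psi+\dv(b\psi)=-\frac{F\psi}{2\nu}.
\end{equation}

\begin{proposition}\label{prop:apriori}
Let $\Lambda>0$, let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing, and let $G\ge0$. Suppose that $u,m,b,F$ are smooth on $\bar Q$, satisfy \eqref{eq:drift}, and that
\begin{equation}\label{eq:hyp}
0\le F\le\omega(m),\qquad \|Db(t)\|_\infty\le\Lambda\|Du(t)\|_{m(t)}\quad\text{for all }t .
\end{equation}
Then $\|(u,m)\|_{X_1}\le C$, where $C$ depends only on $d$, $\nu$, $T$, $\Lambda$, $\omega$, $\|G\|_{C^1}$ and $\|m_0\|_\infty$.
\end{proposition}

Note that $\Lambda$ need not be small, and that nothing is assumed on the spatial mean of $b$.

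\begin{proof}
\emph{Step 1 (normalization).} Let $\gamma(t)=\int_0^t\int_{\T}b$. The change of variables $x\mapsto x+\gamma(t)$ subtracts $\dot\gamma$ from $b$ and translates $G$. It preserves \eqref{eq:hyp} and all the norms in the statement. We may thus assume that $b(t)$ has mean zero, so that $\|b(t)\|_\infty\le\sqrt d\,\|Db(t)\|_\infty$. The maximum principle gives $u\ge0$. By \eqref{eq:energy} and \eqref{eq:hyp},
\begin{equation}\label{eq:E}
E\le\|m_0\|_\infty\int_{\T}u(0),\qquad
\frac12\int_0^T\|Db\|_\infty^2\dd t\le\Lambda^2\int_Q\tfrac12m|Du|^2 .
\end{equation}

\emph{Step 2 (the energy).} We compare with an agent who follows the drift $b$ up to a small random offset. Fix $\ell\in(0,\frac12)$ with $\ell^2\Lambda^2\|m_0\|_\infty\le\frac12$, and a smooth density $j_\ell$ supported in the ball of radius $\ell$. For $t_0\in[0,T)$, let $\mu$ solve
\[
\partial_t\mu-\nu\Delta\mu+\dv(b\mu)=0,\qquad\mu(t_0)=1,
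\]
and set $\mu_\ell=j_\ell*\mu$. Then $\mu_\ell(t)$ is a density bounded by $\|j_\ell\|_\infty$, $\mu_\ell(t_0)=1$, and
\[
\partial_t\mu_\ell-\nu\Delta\mu_\ell+\dv(b\mu_\ell+r)=0,\qquad r=j_\ell*(b\mu)-b\mu_\ell .
\]
Since $|r|\le\ell\|Db\|_\infty\mu_\ell$, we obtain
\[
-\frac{\mathrm d}{\mathrm dt}\int_{\T}u\mu_\ell
=\int_{\T}\Big(F\mu_\ell-\tfrac12|Du|^2\mu_\ell-r\cdot Du\Big)
\le\int_{\T}F\mu_\ell+\frac{\ell^2}2\|Db\|_\infty^2 .
\]
Let $M=\|j_\ell\|_\infty/(\ell\Lambda)^2$. We have $F\le\omega(M)$ where $m\le M$, and $\mu_\ell\le\ell^2\Lambda^2m$ elsewhere. Integrating over $(t_0,T)$ and using \eqref{eq:E},
\[
\int_{\T}u(t_0)\le\|G\|_\infty+T\omega(M)+\ell^2\Lambda^2E .
\]
For $t_0=0$, this inequality, \eqref{eq:E} and the choice of $\ell$ give $E\le2\|m_0\|_\infty(\|G\|_\infty+T\omega(M))$. Hence
\begin{equation}\label{eq:L1}
\sup_t\int_{\T}u(t)+\int_0^T\big(\|b\|_\infty^2+\|Db\|_\infty^2\big)\dd t\le C_1 .
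\end{equation}

\emph{Step 3 (the density where $u$ is almost maximal).} Put $\hat u=u-\frac12\int_t^T\|b(s)\|_\infty^2\dd s$ and $U=\max_{\bar Q}\hat u$. Then $0\le u-\hat u\le C_1$ and
\[
-\partial_t\hat u-\nu\Delta\hat u\le F .
\]
By \eqref{eq:hc} and the maximum principle, $\psi\le\|\psi(0)\|_\infty\exp\int_0^T\|\dv b\|_\infty\dd t$. In view of \eqref{eq:L1}, this gives
\begin{equation}\label{eq:mbound}
m\le C_2\,e^{(U-\hat u)/2\nu}\qquad\text{on }\bar Q .
\end{equation}
In particular, $F\le C_3:=\omega(C_2e^{1/2\nu})$ on the set $A=\{\hat u>U-1\}$.

\emph{Step 4 (uniform bounds).} Suppose that $U>\|G\|_\infty+1$. The function $\vartheta=(\hat u-U+1)_+$ vanishes at $t=T$ and has maximum $1$. By convexity of the positive part, $-\partial_t\vartheta-\nu\Delta\vartheta\le C_3\mathbf 1_A$ in the sense of distributions. By \eqref{eq:L1} and Chebyshev's inequality, each time slice of $A$ has measure at most $C_1/(U-1)$. Duhamel's formula therefore yields
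\[
1\le C_3\int_0^T\min\Big\{1,\frac{C_1\|\Gamma_s\|_\infty}{U-1}\Big\}\dd s .
\]
The right-hand side tends to zero as $U\to\infty$, by dominated convergence. Hence $U\le C$. This bounds $u$, and \eqref{eq:mbound} bounds $m$.

\emph{Step 5 (the gradient).} We use Bernstein's method for $\mathcal L=\partial_t+\nu\Delta+b\cdot D$. Let $\mathcal Lh=0$ on $[0,s]\times\T$, and let $a(t)=\exp(-2\int_t^s\|Db\|_\infty)$. By \eqref{eq:L1}, $a$ lies between a positive constant and $1$. From $\mathcal L|Dh|^2\ge-2\|Db\|_\infty|Dh|^2$ and $\mathcal Lh^2=2\nu|Dh|^2$ we get
\[
\mathcal L\big(a|Dh|^2\big)\ge0,\qquad \mathcal L\big(h^2+2\nu(s-t)a|Dh|^2\big)\ge0 .
\]
By the maximum principle,
\[
\|Dh(t)\|_\infty\le C\min\big\{\|Dh(s)\|_\infty,\ (s-t)^{-1/2}\|h(s)\|_\infty\big\}.
\]
Now $\mathcal L\phi=F\phi/2\nu$ is bounded by Step 4, so Duhamel's formula for $\mathcal L$ bounds $D\phi$. Since $\phi$ is bounded away from zero, $Du=-2\nu D\phi/\phi$ is bounded.
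\end{proof}

\subsection{The average control}
Let $m$ be a density with $W=K[m]+\eps>0$, and set $S\zeta=K[m\zeta]/W$. The third equation of \eqref{eq:mfgc} reads $(I-\lambda S)Z=-S\,Du$.

\begin{lemma}\label{lem:Z}
Assume (iv) and (v). Then $I-\lambda S$ is invertible on $C^0(\T;\R^d)$. For continuous $p$, the field $\cZ[m,p]=-(I-\lambda S)^{-1}Sp$ and the control $\alpha=\lambda\cZ[m,p]-p$ satisfy
\[
\int_{\T}m|\alpha|\le C\|p\|_m,\qquad
|\cZ[m,p]|\le\frac{C\|p\|_m}{W},\qquad
|D\cZ[m,p]|\le\frac{C\|p\|_m}{W^2},
\]
with $C$ independent of $m$ and $p$. If $K$ is symmetric and positive on the diagonal, $C$ can be chosen independent of $\eps\in[0,1]$.
\end{lemma}

\begin{proof}
Since $\cZ[m,p]=K[m\alpha]/W$, the first bound implies the other two.

Suppose that $K$ is symmetric and positive on the diagonal. We use the continuous form of the symmetrization in \cite[Lemma 4.2]{Zor26}. The identity
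\[
\int_{\T}Wm\,S\zeta\cdot\zeta'=\iint K(x,y)\,m(x)m(y)\,\zeta(y)\cdot\zeta'(x)\dd x\dd y
\]
and the Cauchy--Schwarz inequality show that $S$ is self-adjoint on $L^2(Wm)$ with norm at most one. It is nonnegative if $K$ is positive semidefinite. By (iv), $I-\lambda S$ has an inverse on $L^2(Wm)$ with a bound depending only on $\lambda$. A continuous $\zeta$ with $\zeta=\lambda S\zeta$ therefore vanishes where $m>0$, whence $S\zeta=0$ and $\zeta=0$. As $S$ is compact on $C^0$, the operator $I-\lambda S$ is invertible there.

Next, $\int m/W\le C$ by the covering argument of \cite{KMT14}. Indeed, cover $\T$ by finitely many balls $B$ such that $K\ge k_0>0$ on $B\times B$. On each of them $W\ge k_0\int_Bm$, so that $\int_Bm/W\le1/k_0$. Since $(I-\lambda S)\alpha=-p$,
\[
\int_{\T}m|\alpha|\le\Big(\int_{\T}\frac mW\Big)^{1/2}\|\alpha\|_{L^2(Wm)}\le C\|p\|_m .
\]

In the remaining case, $|\lambda|<1$ and $W\ge\eps+\min K>0$. Then $S$ has norm at most one on $C^0$ and $\|Sp\|_\infty\le C\|p\|_m$, and the Neumann series gives the result.
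\end{proof}

\begin{remark}[Regularity]\label{rem:reg}
The map $(m,p)\mapsto\cZ[m,p]$ is smooth from a neighborhood of its domain in $C^0\times C^0$ to $C^j(\T;\R^d)$, for every $j$. Its derivatives are bounded on bounded sets on which $W$ stays away from zero, because $(I-\lambda S)^{-1}h=h-\lambda\cZ[m,h]$. Let $(u,m)\in X_1$ be a mild solution of \eqref{eq:drift}, where $F$ is a multiple of $f(x,m)$ and $b(t)$ is obtained from $(m(t),Du(t))$ by a map with these properties. Then $Du$ and $m$ are H\"older continuous, and $b$ and its spatial derivatives are as regular in time as $(m,Du)$. Applying the Schauder estimates \cite[Chapter IV]{LSU} alternately to the two equations shows that $u$ and $m$ are smooth on $\bar Q$. Their derivatives are bounded in terms of $\|(u,m)\|_{X_1}$ and a lower bound for $W$.
\end{remark}

When $\eps=0$ and $K$ has small support, $W$ has no obvious lower bound. The next lemma provides one. The drift is controlled near any ball which carries some mass, so diffusion moves a definite part of that mass to the neighboring balls.

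\begin{lemma}\label{lem:vacuum}
Assume (iv) and (v)(b). There is $w_0>0$ such that $K[m]\ge w_0$ on $\bar Q$, for every $\eps\in[0,1]$ and every solution of \eqref{eq:mfgc}.
\end{lemma}

\begin{proof}
All constants below are independent of $\eps$ and of the solution. Since $f$ is bounded, the maximum principle gives $0\le u\le C$, and \eqref{eq:energy} gives $\int_0^T\|Du\|_m^2\dd t\le C$. By Lemma~\ref{lem:Z} and the equation for $m$,
\begin{equation}\label{eq:holder}
\Big|\int_{\T}\varphi\,\big(m(t)-m(s)\big)\Big|\le C\|\varphi\|_{C^2}|t-s|^{1/2}.
\end{equation}
Hence $K[m(t)]\ge\frac12\min K[m_0]$ on a fixed interval $[0,t_1]$ with $t_1>0$. Choose $r\in(0,\frac1{10})$ and $k_0>0$ such that $K(x,y)\ge k_0$ whenever $\operatorname{dist}(x,y)\le5r$.

We claim that for every $a>0$ there is $a'>0$ such that, if $t\ge t_1$ and $\operatorname{dist}(x,x')\le r$,
\begin{equation}\label{eq:spread}
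\int_{B(x,r)}m(t)\ge a\quad\Longrightarrow\quad\int_{B(x',r)}m(t)\ge a' .
\end{equation}
By \eqref{eq:holder}, there is $h\in(0,t_1]$, depending on $a$, such that $m(s)$ gives mass at least $a/2$ to $B(x,2r)$ for all $s\in[t-h,t]$. For these times, $W\ge k_0a/2$ on $B(x,3r)$. By Lemma~\ref{lem:Z}, the drift $b=\lambda Z$ satisfies
\[
\int_{t-h}^t\|b(s)\|^2_{L^\infty(B(x,3r))}\dd s\le C_a .
\]
Let $\mathbb P_b$ be the law of the diffusion $\mathrm dX=b\dd s+\sqrt{2\nu}\dd B$ started at time $t-h$ from a point of $B(x,2r)$. Let $\mathcal A$ be the event that the path stays in $B(x,3r)$ and lies in $B(x',r)$ at time $t$. For zero drift, $\mathbb P_0(\mathcal A)\ge c(h,r)>0$, uniformly in the starting point, $x$ and $x'$. The probability $\mathbb P_b(\mathcal A)$ does not change if $b$ is replaced by zero outside $B(x,3r)$. Girsanov's theorem and the Cauchy--Schwarz inequality then give
\[
\mathbb P_0(\mathcal A)^2\le e^{C_a/2\nu}\,\mathbb P_b(\mathcal A).
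\]
By \eqref{eq:hc}, $\psi$ evolves as the density of this diffusion killed at the bounded rate $f/2\nu$. Since $m\le\psi\le Cm$, \eqref{eq:spread} follows.

At each time $t\ge t_1$, some ball of radius $r$ has mass at least $|B(0,r)|$. Any other center is reached in a bounded number of steps of length at most $r$. Iterating \eqref{eq:spread}, we find that all balls of radius $r$ have mass at least some $a_*>0$. Thus $K[m(t)]\ge k_0a_*$.
\end{proof}

\subsection{The existence theorem}

\begin{theorem}\label{thm:exist}
Assume (i)--(v). Then \eqref{eq:mfgc} has a solution, and the set of its solutions is compact in $C^\infty(\bar Q)$. Under (v)(b), the solutions are bounded in $C^\infty(\bar Q)$ uniformly in $\eps\in[0,1]$.
\end{theorem}

\begin{proof}
Assume first (v)(a). We use the reduced unknowns of \cite{AK21,Zor26}. Given continuous $(g,Z)$ on $\bar Q$, solve the two equations of \eqref{eq:drift} successively, with $F=g$ and $b=\lambda Z$, and set
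\[
\Psi(g,Z)=\big(f(\cdot,m),\ \cZ[m,Du]\big).
\]
The function $u$ is obtained from the linear equation \eqref{eq:hc} for $\phi$. For $(g,Z)$ in a bounded set, $\phi$ is bounded in $W^{2,1}_p(Q)$ for all $p<\infty$, and it is bounded away from zero. Hence $u$, $Du$ and $m$ are bounded in a H\"older space \cite[Chapters III and IV]{LSU}. Together with uniqueness for the two linear equations, this shows that $\Psi$ is a continuous and compact map of $C^0(\bar Q;\R^{1+d})$ into itself.

Let $(g,Z)=s\Psi(g,Z)$ with $s\in[0,1]$. By Remark~\ref{rem:reg}, $(u,m)$ is smooth. By Lemma~\ref{lem:Z}, \eqref{eq:hyp} holds with $\omega(M)=\max_{\T\times[0,M]}f$ and with $\Lambda$ independent of $s$ and of $(g,Z)$. Proposition~\ref{prop:apriori} bounds $(u,m)$ in $X_1$, and hence bounds $(g,Z)$. Schaefer's fixed point theorem gives a solution. The same bounds for $s=1$ and Remark~\ref{rem:reg} give compactness.

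Under (v)(b), Lemmas~\ref{lem:Z} and \ref{lem:vacuum} give \eqref{eq:hyp} for all solutions, with $\Lambda$ independent of $\eps\in[0,1]$. The uniform bounds follow as before. Solutions exist for $\eps>0$ by the first part. As $\eps\to0$, a subsequence converges to a solution for $\eps=0$.
\end{proof}

\section{Strong alignment in a moving frame}\label{sec:frame}

From now on we assume (vi) and write $\delta=1-\lambda$. We replace the costs by $(\sigma f,\sigma G)$, where $\sigma\ge0$ is an amplitude.

\subsection{The mean velocity and its fluctuation}
For a density $m$, set $w=k*m$ and $S_m\zeta=k*(m\zeta)/w$. We have $\min k\le w\le\max k$, and $S_m$ preserves constants. Decompose
\begin{equation}\label{eq:split}
Z=\frac q\delta+Y,\qquad q\in\R^d,\qquad\int_{\T}Y\dd x=0 .
\end{equation}
After division by $w$, the third equation of \eqref{eq:mfgc} becomes, with $p=Du$,
\begin{equation}\label{eq:A}
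A_{\delta,m}(q,Y):=\Big(1+\frac\tau w\Big)q+\Big(1+\frac{\tau\delta}w\Big)Y-(1-\delta)S_mY=-S_mp .
\end{equation}
This equation still makes sense at $\delta=0$. Let $C^0_\#$ be the space of continuous vector fields on $\T$ with mean zero.

\begin{lemma}\label{lem:A}
There is $\delta_0\in(0,1)$, depending only on $d$, $k$ and $\tau$, with the following property. For all $\delta\in[0,\delta_0]$ and all densities $m$, the operator $A_{\delta,m}:\R^d\times C^0_\#\to C^0(\T;\R^d)$ is invertible, with a uniformly bounded inverse. The solution of \eqref{eq:A} satisfies $|q|+\|Y\|_{C^j}\le C_j\|p\|_m$ for every $j$, uniformly in $\delta$ and $m$. For $\delta=0$,
\begin{equation}\label{eq:q}
q=-\frac{\int_{\T}wm\,p}{\tau+\int_{\T}wm}.
\end{equation}
\end{lemma}

\begin{proof}
We argue componentwise and begin with $\delta=0$. Since $k$ is even, $\int wm\,S_m\zeta=\int wm\,\zeta$. Thus $A_{0,m}(q,Y)=h$ forces $q=\int wmh/(\tau+\int wm)$, which proves \eqref{eq:q}. With this value of $q$, the function $h'=h-(1+\tau/w)q$ satisfies $\int wm\,S_m^nh'=0$ for all $n\ge0$. Hence $\|S_m^nh'\|_\infty\le\osc S_m^nh'$.

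The lower bound $k(x-y)/w(x)\ge\min k/\max k$ gives Doeblin's inequality
\[
\osc S_m\zeta\le\Big(1-\frac{\min k}{\max k}\Big)\osc\zeta .
\]
The series $\sum_nS_m^nh'$ therefore converges, and its sum minus its mean solves $(I-S_m)Y=h'$. The solution is unique in $C^0_\#$, since $S_m$ fixes only the constants. This bounds $A_{0,m}^{-1}$ uniformly in $m$. As $\|A_{\delta,m}-A_{0,m}\|\le C\delta$, the same holds for small $\delta$.

Finally, $\|S_mp\|_{C^j}\le C_j\|p\|_m$. This bounds $|q|+\|Y\|_\infty$, and the identity
\[
(1+\tau\delta/w)Y=S_m(\lambda Y-p)-(1+\tau/w)q
\]
bounds the derivatives of $Y$.
\end{proof}

\subsection{The system in the moving frame}
For $z=(u,m)\in X_1$, let $(q(t),Y(t))$ solve \eqref{eq:A} with $m(t)$ and $p=Du(t)$. This defines $(q,Y)$ on the open set of pairs $(\delta,z)\in\R\times X_1$ such that $k*m(t)>0$ and $A_{\delta,m(t)}$ is invertible for all $t$. On this set, for $\xi\in\R^d$, define
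\begin{align*}
\cK(\delta,\sigma,\xi,z)&=\begin{pmatrix}
\sigma\Gamma_{T-t}*G(\cdot+\xi)+\Tb\big[\sigma f(m)-\frac12|Du|^2+\lambda Y\cdot Du\big]\\[3pt]
\Gamma_t*m_0-\Tf\big[\dv\big(m(\lambda Y-Du)\big)\big]
\end{pmatrix},\\
P(\delta,z)&=\lambda\int_0^Tq(t)\dd t,\\
\cH_{\delta,\sigma}(\xi,z)&=\big(z-\cK(\delta,\sigma,\xi,z),\ P(\delta,z)-\delta\xi\big)\in X_1\times\R^d .
\end{align*}
The map $\cK$ is $\mathbb Z^d$-periodic in $\xi$. The three maps are smooth in all their variables. They are real analytic if $f$ and $G$ are, since they are built from bounded multilinear maps, inversions, the superposition with $f$ and the translation of $G$. The operator $D_z\cK$ is compact, so $D_{(\xi,z)}\cH_{\delta,\sigma}$ is a Fredholm operator of index zero. We call $(\xi,z)$ \emph{nondegenerate} if this operator is invertible.

\begin{lemma}\label{lem:compact}
For every $\bar\sigma>0$, the set
\[
\Sigma=\big\{(\delta,\sigma,\xi,z)\in[0,\delta_0]\times[0,\bar\sigma]\times[0,1]^d\times X_1:\ z=\cK(\delta,\sigma,\xi,z)\big\}
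\]
is compact, and $z$ is smooth on $\bar Q$ at each of its points.
\end{lemma}

\begin{proof}
A fixed point is a mild solution of \eqref{eq:drift} with $b=\lambda Y$, $F=\sigma f(m)$ and terminal cost $\sigma G(\cdot+\xi)$. In particular, $m(t)$ is a density for all $t$. By Lemma~\ref{lem:A}, the argument of Remark~\ref{rem:reg} applies, so $z$ is smooth. The same lemma gives \eqref{eq:hyp} with $\Lambda$ independent of the parameters. Thus $\Sigma$ is bounded by Proposition~\ref{prop:apriori}, and it is relatively compact by the compactness of $\Tb$ and $\Tf\circ\dv$. Limits of densities are densities, so its limit points lie in the domain of $\cK$ and belong to $\Sigma$.
\end{proof}

\begin{proposition}\label{prop:frame}
Let $0<\delta\le\delta_0$. There is a continuous bijection from the zeros of $\cH_{\delta,\sigma}$ in $\R^d\times X_1$ onto the set of solutions of \eqref{eq:mfgc} with costs $(\sigma f,\sigma G)$, viewed as a subset of $X$. A zero is nondegenerate if and only if the corresponding solution is stable.
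\end{proposition}

\begin{proof}
\emph{Step 1 (solutions).} For a path $\gamma$, write $h^\gamma(t,x)=h(t,x+\gamma(t))$. Given a solution, set
\[
\gamma(t)=\lambda\int_0^t\!\!\int_{\T}Z,\qquad\xi=\gamma(T),\qquad(\tilde u,\tilde m,\tilde Z)=(u,m,Z)^\gamma,
\]
and decompose $\tilde Z$ as in \eqref{eq:split}. The change of frame does not affect $f$ or $k$, and it subtracts $\dot\gamma=\lambda q/\delta$ from the drift. Hence \eqref{eq:A} holds and $z=(\tilde u,\tilde m)$ is a fixed point of $\cK(\delta,\sigma,\xi,\cdot)$. The definition of $\xi$ reads $P=\delta\xi$.

Conversely, let $(\xi,z)$ be a zero. Then $z$ is smooth by Lemma~\ref{lem:compact}. Put $\tilde Z=q/\delta+Y$ and $\gamma(t)=\frac\lambda\delta\int_0^tq$, so that $\gamma(T)=\xi$. Then $(z,\tilde Z)^{-\gamma}$ solves \eqref{eq:mfgc} and depends continuously on $(\xi,z)$. The two constructions are inverse to each other.

\emph{Step 2 (linearizations).} The change of frame is not differentiable on $X$, so we compare the two kernels directly. For $(v,\rho,\zeta)\in X$, let $\eta(t)=\lambda\int_0^t\int_{\T}\zeta$ and
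\begin{equation}\label{eq:tilde}
(\tilde v,\tilde\rho,\tilde\zeta)=(v,\rho,\zeta)^\gamma+\sum_{i=1}^d\eta_i(t)\,\partial_i(\tilde u,\tilde m,\tilde Z).
\end{equation}
This is a linear bijection of $X$, because the solution is smooth and $\tilde\zeta(t)$ has the same mean as $\zeta(t)$.

Written for $(v,\rho,\zeta)^\gamma$, the three equations in \eqref{eq:lin} keep their form with $(\tilde u,\tilde m,\tilde Z)$ in place of $(u,m,Z)$, except that $Y$ replaces $Z$ in the first two. By translation invariance, each $\partial_i(\tilde u,\tilde m,\tilde Z)$ solves these three equations. The time dependence of $\eta$ contributes the terms $-\dot\eta\cdot D\tilde u$ and $\dv(\tilde m\dot\eta)$. Consequently, $(v,\rho,\zeta)$ solves \eqref{eq:lin} if and only if
\[
\begin{cases}
-\partial_t\tilde v-\nu\Delta\tilde v+(D\tilde u-\lambda Y)\cdot D\tilde v-(\lambda\tilde\zeta-\dot\eta)\cdot D\tilde u=\sigma f'(\tilde m)\tilde\rho,\\[2pt]
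\partial_t\tilde\rho-\nu\Delta\tilde\rho+\dv\big(\tilde\rho(\lambda Y-D\tilde u)+\tilde m(\lambda\tilde\zeta-\dot\eta-D\tilde v)\big)=0,\\[2pt]
\tilde v(T)=\sigma\,\eta(T)\cdot DG(\cdot+\xi),\qquad\tilde\rho(0)=0,
\end{cases}
\]
and the third equation of \eqref{eq:lin} holds with tildes.

Write $\tilde\zeta=q'/\delta+Y'$ as in \eqref{eq:split}. The third equation says that $(q',Y')$ is the derivative of $(q,Y)$ in the direction $z'=(\tilde v,\tilde\rho)$, so $z'$ determines $\tilde\zeta$. Moreover,
\[
\lambda\tilde\zeta-\dot\eta=\lambda Y',\qquad\delta\,\eta(T)=\lambda\int_0^Tq'\dd t=D_zP\,z' .
\]
The system above is therefore equivalent to $D\cH_{\delta,\sigma}(\xi',z')=0$ with $\xi'=\eta(T)$. Conversely, an element $(\xi',z')$ of this kernel determines $\tilde\zeta$ and $\eta$, and its last equation gives $\xi'=\eta(T)$. The two kernels are thus isomorphic. Since $D\cH_{\delta,\sigma}$ has index zero, the claim follows.
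\end{proof}

In particular, for fixed costs, all solutions satisfy
\[
\|(u,m)\|_{X_1}+\|DZ\|_\infty+(1-\lambda)\|Z\|_\infty\le C
\]
uniformly as $\lambda\uparrow1$. Only the spatial mean of $Z$ can become large.

\section{The number of stable solutions}\label{sec:count}

Let $N_\sigma(\lambda)\in\mathbb N\cup\{\infty\}$ be the number of stable solutions of \eqref{eq:mfgc} with costs $(\sigma f,\sigma G)$ and $\eps=\tau(1-\lambda)$. The periodicity of $\cK$ gives, for $n\in\mathbb Z^d$,
\begin{equation}\label{eq:lattice}
\cH_{\delta,\sigma}(\xi+n,z)=0\quad\Longleftrightarrow\quad\cH_{\delta,\sigma}(\xi,z)=(0,\delta n),
\end{equation}
and the derivatives of $\cH_{\delta,\sigma}$ at these two points are equal.

\begin{lemma}\label{lem:lower}
Suppose that $z_0=\cK(0,\sigma,\xi_0,z_0)$ and that $(\xi_0,z_0)$ is nondegenerate for $\cH_{0,\sigma}$. Then $\liminf_{\lambda\uparrow1}(1-\lambda)^dN_\sigma(\lambda)>0$.
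\end{lemma}

\begin{proof}
Let $y_0=P(0,z_0)$. By the implicit function theorem, there is $r>0$ such that, for small $\delta$ and $|y-y_0|<r$, the equation $\cH_{\delta,\sigma}(\xi,z)=(0,y)$ has a nondegenerate solution with $|\xi-\xi_0|<\frac12$. By \eqref{eq:lattice}, each point $\delta n$ of $\delta\mathbb Z^d\cap B(y_0,r)$ gives a nondegenerate zero $(\xi+n,z)$. Different values of $n$ give different values of $\xi+n$. The number of these lattice points is $(|B(y_0,r)|+o(1))\delta^{-d}$, and Proposition~\ref{prop:frame} concludes the proof.
\end{proof}

\subsection{The asymptotic law}
Let $\bar m(t)=\Gamma_t*m_0$ and $\bar w=k*\bar m$. Define
\begin{equation}\label{eq:V}
\beta=\int_0^T\frac{\Gamma_{T-t}*\big(\bar w(t)\bar m(t)\big)}{\tau+\int_{\T}\bar w(t)\bar m(t)}\dd t,\qquad
\cV(\xi)=\int_{\T}\beta(x)\,G(x+\xi)\dd x .
\end{equation}
The periodic function $\cV$ is computed from the heat equation alone and does not depend on $f$.

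\begin{theorem}\label{thm:count}
Assume (i)--(iii) and (vi), and let $f$ and $G$ be real analytic.
\begin{enumerate}[(a)]
\item For every $\sigma>0$, the limit
\[
\kappa(\sigma)=\lim_{\lambda\uparrow1}\,(1-\lambda)^dN_\sigma(\lambda)
\]
exists and is finite. The set of all solutions, stable or not, has $O((1-\lambda)^{-d})$ connected components in $X$.
\item As $\sigma\downarrow0$,
\[
\kappa(\sigma)=\sigma^d\int_{\T}|\det D^2\cV|\dd\xi+O(\sigma^{d+1}).
\]
\item If $\det D^2\cV$ does not vanish identically, then $\kappa(\sigma)>0$ for all $\sigma>0$, with at most finitely many exceptions in each bounded interval.
\end{enumerate}
\end{theorem}

In the proof, \emph{definable} means globally subanalytic. We use the following facts \cite{vdD86,vdD98}.
\begin{enumerate}[(D1)]
\item A compact subset of a Euclidean space which is locally described by finitely many analytic equations and inequalities is definable. So is the restriction to it of a function analytic in a neighborhood. Definability is preserved by finite Boolean operations, products, projections and closures.
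\item In a definable family of sets, the number of connected components is finite and uniformly bounded.
\item Finitely many definable sets admit a common finite cylindrical decomposition into cells, and the cells of full dimension are open. A nonempty definable set $B$ satisfies $\dim(\bar B\setminus B)<\dim B$. A definable subset of $\R^d$ of dimension less than $d$ has Lebesgue measure zero.
\item On each side of a point, a bounded definable function of one variable is locally given by a convergent Puiseux series.
\end{enumerate}

\begin{proof}
Fix $\bar\sigma>0$, let $\Sigma$ be as in Lemma~\ref{lem:compact}, and write $\theta=(\delta,\sigma,\xi)$. It suffices to consider $\sigma<\bar\sigma$.

\emph{Step 1 (reduction to finite dimension).} We perform a Lyapunov--Schmidt reduction near the whole of $\Sigma$. By compactness, there is $r>0$ such that, for $(\theta,z)\in\Sigma$ and $\|z'-z\|\le r$, the point $(\theta,z')$ lies in the domain of $\cK$ and
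\[
\|D_z\cK(\theta,z')-D_z\cK(\theta,z)\|\le\tfrac18 .
\]
Fej\'er means in $x$, followed by piecewise linear interpolation in $t$, give finite-rank operators on $X_1$ of norm at most one which converge strongly to the identity. The values of $D_z\cK$ on $\Sigma$ form a compact set of compact operators. We can therefore choose one of the finite-rank operators, $\Pi$, so that
\[
\|(I-\Pi)\cK\|\le\tfrac r2,\qquad\|(I-\Pi)D_z\cK\|\le\tfrac14\qquad\text{on }\Sigma .
\]
For $(\theta,z)\in\Sigma$, the map $(I-\Pi)\cK(\theta,\cdot)$ is then $\frac12$-Lipschitz on the closed ball of radius $r$ around $z$. Hence
\[
\Theta(\theta,z)=\big(\theta,\ z-(I-\Pi)\cK(\theta,z)\big)
\]
is a local analytic diffeomorphism at each point of $\Sigma$ \cite[Chapter 4]{BT03}. Two points of $\Sigma$ with the same image are at distance at most $r$, so they coincide. A local diffeomorphism which is injective on a compact set is injective on a neighborhood of it. We restrict $\Theta$ to such a neighborhood and write $\Theta^{-1}(\theta,a)=(\theta,\chi(\theta,a))$.

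For $z=\chi(\theta,a)$ we have
\begin{equation}\label{eq:LS}
z-\cK(\theta,z)=a-\Pi\cK(\theta,z).
\end{equation}
For $a$ in the finite-dimensional space $\operatorname{Ran}\Pi$, denote the right-hand side by $e(\theta,a)\in\operatorname{Ran}\Pi$. By \eqref{eq:LS}, the compact set $\Sigma'=\Theta(\Sigma)$ consists exactly of the zeros of $e$ with $\theta\in[0,\delta_0]\times[0,\bar\sigma]\times[0,1]^d$. Set
\[
J_1=\det D_ae,\qquad J_2=\det D_{(a,\xi)}\big(e,\ P(\delta,\chi)-\delta\xi\big).
\]
Differentiating \eqref{eq:LS} shows that a variation of $(\xi,z)$ which annihilates the derivative of $z-\cK$ corresponds to a variation of $a$ in $\operatorname{Ran}\Pi$. At a point of $\Sigma$, the operator $I-D_z\cK$ is therefore invertible if and only if $J_1\ne0$, and $(\xi,z)$ is nondegenerate if and only if $J_2\ne0$. By (D1), $\Sigma'$ is definable, and so are the restrictions to it of $P(\delta,\chi)$, $J_1$ and $J_2$.

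\emph{Step 2 (a lattice sum).} Fix $\sigma$. For $0<\delta<\delta_0$ and $y\in\R^d$, let
\[
\mathcal F_{\delta,y}=\big\{(\xi,a):\ (\delta,\sigma,\xi,a)\in\Sigma',\ \xi\in[0,1)^d,\ P(\delta,\chi)-\delta\xi=y\big\}.
\]
This is a definable family, and its members are empty for $y$ outside a fixed ball. By (D2), each of them has at most $C$ connected components. Let $\nn(\delta,y)$ be the number of points of $\mathcal F_{\delta,y}$ at which $J_2\ne0$. These points are isolated in $\mathcal F_{\delta,y}$, so $\nn\le C$. It follows from (D1) that $\nn$ is definable. By \eqref{eq:lattice} and Proposition~\ref{prop:frame},
\begin{equation}\label{eq:sum}
\delta^dN_\sigma(1-\delta)=\delta^d\sum_{n\in\mathbb Z^d}\nn(\delta,\delta n)=\int_{\R^d}\nn\big(\delta,\delta\lfloor y/\delta\rfloor\big)\dd y ,
\end{equation}
where the integer part is taken componentwise. The set of all solutions is a union of continuous images of the sets $\mathcal F_{\delta,\delta n}$, of which $O(\delta^{-d})$ are nonempty. This proves the second assertion of (a).

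\emph{Step 3 (the limit).} Decompose $(0,\delta_0)\times\R^d$ into finitely many cells on which $\nn$ is constant, and let $B$ be the union of those of dimension at most $d$. The set $\mathcal N=\{y:(0,y)\in\bar B\}$ satisfies $\{0\}\times\mathcal N\subset\bar B\setminus B$. By (D3), it has measure zero in $\R^d$.

Let $y\notin\mathcal N$. For small $s>0$, the connected set $(0,s)\times B(y,s)$ does not meet $B$. It is covered by disjoint open cells, so it lies in one of them. Hence $\nn$ takes a constant value $\nn_0(y)$ on this set. Dominated convergence, applied to \eqref{eq:sum} and to $\nn(\delta,\cdot)$, gives
\begin{equation}\label{eq:kappa}
\kappa(\sigma)=\int_{\R^d}\nn_0(y)\dd y=\lim_{\delta\downarrow0}\int_{\R^d}\nn(\delta,y)\dd y<\infty .
\end{equation}
This completes the proof of (a).

\emph{Step 4 (small amplitudes).} For $\sigma=0$, the maximum principle shows that a fixed point of $\cK$ has $u=0$. Then $Y=0$ and $m=\bar m$. At this point, $D_z\cK$ has first component zero and its second component depends only on the variation of $u$. Thus $(D_z\cK)^2=0$ and $I-D_z\cK$ is invertible. By the implicit function theorem and the compactness of $\Sigma$, for small $\sigma$ there is exactly one fixed point $z(\delta,\sigma,\xi)$ for each $\delta\in[0,\delta_0]$ and each $\xi$. It depends analytically on the parameters, and $J_1\neq0$ there.

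Put $\bar P(\delta,\sigma,\xi)=P(\delta,z(\delta,\sigma,\xi))$. Eliminating $z$, we see that $J_2\ne0$ if and only if $\det(D_\xi\bar P-\delta I)\ne0$. The area formula gives
\[
\int_{\R^d}\nn(\delta,y)\dd y=\int_{\T}|\det(D_\xi\bar P-\delta I)|\dd\xi .
\]
By \eqref{eq:kappa}, we conclude that
\begin{equation}\label{eq:area}
\kappa(\sigma)=\int_{\T}|\det D_\xi\bar P(0,\sigma,\xi)|\dd\xi .
\end{equation}
At $\sigma=0$ we have $\partial_\sigma u=\Gamma_{T-t}*G(\cdot+\xi)+\Tb[f(\bar m)]$, and the second term does not depend on $\xi$. By \eqref{eq:q} and \eqref{eq:V},
\begin{equation}\label{eq:expand}
D_\xi\bar P(0,\sigma,\xi)=-\sigma D^2\cV(\xi)+O(\sigma^2)
\end{equation}
uniformly in $\xi$. This proves (b).

\emph{Step 5 (continuation in the amplitude).} Fix $\xi_0\in[0,1]^d$ with $\det D^2\cV(\xi_0)\ne0$, and consider the bounded definable set
\[
\mathcal C=\big\{(\sigma,a):\ 0<\sigma<\bar\sigma,\ (0,\sigma,\xi_0,a)\in\Sigma',\ J_1J_2\ne0\big\}.
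\]
Since $J_1\ne0$, its fibers over $\sigma$ are discrete, hence finite. By cell decomposition, there are $0=\sigma_0<\sigma_1<\dots<\sigma_l=\bar\sigma$ such that, over $(\sigma_i,\sigma_{i+1})$, the set $\mathcal C$ is a disjoint union of $n_i$ graphs of continuous definable maps. Step 4 and \eqref{eq:expand} give $n_0=1$. We show that $n_{i-1}+n_i$ is even for $0<i<l$, by pairing the $n_{i-1}+n_i$ germs of these graphs at $\sigma_i$.

By (D4), each germ is traced for small $s>0$ by an arc
\[
c(s)=\big(\sigma_i\pm s^j,\ \hat a(s)\big),
\]
where $\hat a$ is analytic near $s=0$. Take $j\ge1$ minimal. Since $\Sigma'$ is compact, $c(0)$ corresponds to a point of $\Sigma'$. Hence $e$ and $J_1J_2$ are defined and analytic along $c$ for small $|s|$. For $s>0$, the first function vanishes and the second does not. Therefore $e=0$ along the whole arc, and $J_1J_2\ne0$ for small $s\ne0$. It follows that the half $s<0$ of the arc also traces one of the germs.

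This germ differs from the first. If $j$ is odd, it lies on the other side of $\sigma_i$. If $j$ is even, equality of the two germs would make $\hat a$ an even function, which contradicts the minimality of $j$. The minimal parametrization of the second germ is $s\mapsto c(-s)$. We have thus defined an involution without fixed points on the set of germs, and $n_{i-1}+n_i$ is even.

Consequently, all $n_i$ are odd, and in particular nonzero. For each $\sigma\in(0,\bar\sigma)$ other than $\sigma_1,\dots,\sigma_{l-1}$, there is then a fixed point at $\delta=0$ with $J_2\ne0$. Lemma~\ref{lem:lower} gives $\kappa(\sigma)>0$, which proves (c).
\end{proof}

\subsection{Smooth data}
Let $\mathcal D$ be the set of triples $(f,G,m_0)$ satisfying (i) and (ii) with $f=f(m)$. We give it the topology of $C^\infty_{\rm loc}(\R)\times C^\infty(\T)\times C^\infty(\T)$.

\begin{corollary}\label{cor:generic}
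Fix $\nu,T>0$, $\tau\ge0$ and a smooth, even and positive kernel $k$, and let $\eps=\tau(1-\lambda)$. For $(f,G,m_0)$ in an open and dense subset of $\mathcal D$,
\[
\liminf_{\lambda\uparrow1}\,(1-\lambda)^dN_1(\lambda)>0 .
\]
\end{corollary}

\begin{proof}
Let $\mathcal D'$ be the set of data for which the hypothesis of Lemma~\ref{lem:lower} holds with $\sigma=1$. Near $(\xi_0,z_0)$, the map $\cH_{0,1}$ depends continuously on the data in the $C^1$ norm. A nondegenerate solution of $\cH_{0,1}=(0,y_0)$ therefore persists under small perturbations, and $\mathcal D'$ is open.

To prove density, we first perturb $m_0$ so that the Fourier coefficients $\hat\beta(e_1),\dots,\hat\beta(e_d)$ at the coordinate vectors are all nonzero. For $m_0=1+s\sum_i\cos(2\pi x_i)$, formula \eqref{eq:V} gives
\[
\hat\beta(e_i)=s\,Te^{-4\pi^2\nu T}\,\frac{\hat k(0)+\hat k(e_i)}{2(\tau+\hat k(0))}+O(s^2).
\]
These numbers are nonzero for small $s\ne0$, because $k>0$ implies $|\hat k(e_i)|<\hat k(0)$. Their product is analytic along the segment joining this density to any given smooth density. It is therefore nonzero at points of the segment arbitrarily close to the given one.

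Next, approximate $G$ by a trigonometric polynomial and add $s'\sum_i\cos(2\pi x_i)$ to it. Then $\det D^2\cV(\xi)$ is a polynomial in $s'$, in which the coefficient of $(s')^d$ is
\[
(-4\pi^2)^d\prod_{i=1}^d\int_{\T}\beta(x)\cos\big(2\pi(x_i+\xi_i)\big)\dd x .
\]
This is nonzero for a suitable $\xi$. Hence $\det D^2\cV\not\equiv0$ for some arbitrarily small $s'$.

Finally, approximate $f$ by a polynomial, and add a small positive multiple of a higher even power to make it bounded below. By Step 5 of the proof of Theorem~\ref{thm:count}, the resulting data satisfy $(\sigma f,\sigma G,m_0)\in\mathcal D'$ for values of $\sigma$ arbitrarily close to $1$.
\end{proof}

\begin{remark}[Examples]\label{rem:examples}
(a) Take $f(m)=m$, $G=\sum_i\cos(2\pi x_i)$ and $m_0=1+sG$ with $s\ne0$ small. The last proof shows that Theorem~\ref{thm:count}(c) applies. Strict monotonicity of the coupling thus does not limit the number of stable solutions.

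(b) Some condition on the data is needed in Theorem~\ref{thm:count}(c). Let $m_0\equiv1$ and let $\sigma$ be small. The fixed points $z(\delta,\sigma,\xi)$ of Step 4 are then translates of one another, so $\bar P$ does not depend on $\xi$. For each $\delta\in(0,\delta_0]$, there is exactly one solution.

(c) Let $k\equiv1$, $f=0$, $\tau=0$ and $\sigma=1$. Then $Y=0$, the system in the moving frame decouples, and $q=-\int mDu$ is constant in time. With
\[
\mathcal U(\xi)=-2\nu\int_{\T}m_0(x)\log\big(\Gamma_T*e^{-G/2\nu}\big)(x+\xi)\dd x,
\]
the solutions correspond to the roots $\xi\in\R^d$ of $(1-\lambda)\xi+\lambda T\,D\mathcal U(\xi)=0$. For analytic $G$, the argument leading to \eqref{eq:area} gives $\kappa=T^d\int_{\T}|\det D^2\mathcal U|$.
\end{remark}

\section{Conclusions}\label{sec:concl}

On the torus, with a positive kernel or a regularized average, the alignment model has classical solutions for every $|\lambda|<1$ and every smooth local coupling bounded below. In the translation-invariant setting (vi), and for generic data, it has at least of order $(1-\lambda)^{-d}$ stable solutions as $\lambda\uparrow1$. For analytic costs, this is the largest possible order and the normalized count converges. When $\tau>0$, each of these solutions attracts the Newton iterations of \cite{Zor26} from a neighborhood. For such data and strong alignment, the equilibrium found by these iterations is therefore selected by the initial guess.

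We leave three problems open. The first is the count for couplings which depend on $x$, where the fast translation of the crowd can resonate with the potential. The second is existence for unbounded couplings when $\eps=0$ and the kernel has small support. The third is the number of equilibria in a bounded domain with reflection, where the crowd cannot translate freely.

\end{document}
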